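# Stable Communities in Preference Networks: Sharp Bounds under Strong Group Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borgs et al. asked for a consistent community function whose stable communities can be enumerated and sampled. Zeng et al. introduced strong group stability and built one enumerable function, but set stability aside. We count the sets that remain strongly group-stable under all membership-preserving $\delta$-perturbations. For fixed $\delta\in(0,1)$ with $1/\delta$ not an integer, their maximum number among $n$ individuals is $\Theta(n^2+n^{\lfloor1/\delta\rfloor}\log n)$. The upper bound holds for every fixed $\delta$. When $\delta\to0$ and $\delta n\to\infty$, the maximum is $(\delta n)^{(1+o(1))/\delta}$, and a random expulsion process produces a list containing all of them within the same time bound. Consequently, for fixed $\delta$, every constructive function obeying the axioms of Zeng et al. can be made enumerable and samplable without losing a stable community. We also give a consistent function whose stable communities can be listed exactly.

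## I. Introduction

A definition of overlapping communities should accept enough sets to describe a real network, yet few enough that they can be found. In this paper we measure how these two demands trade off when communities must obey axioms and withstand changes of opinion.

Kleinberg [7] showed that three natural axioms for clustering are incompatible. Borgs, Chayes, Marple and Teng [2] gave compatible axioms for overlapping communities in preference networks. Their axioms allow exponentially many communities, and group stability is coNP-complete to check. They asked for a natural, consistent and constructive community function whose stable communities are enumerable and samplable.

The known bounds on stable communities concern rules outside this axiom system. Balcan et al. [1] proved that self-determined communities are polynomially many when a constant gap separates the votes for members from the votes for outsiders. Their rule violates the axioms [2]. Borgs et al. proved a quasi-polynomial bound for stable harmonious communities, which satisfy only a weak form of group stability. For a related notion of community in graphs, Rubinstein [9] showed that quasi-polynomial time is necessary under the Exponential Time Hypothesis (ETH).

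Zeng, Wang, Pu, Liu, Sun and Zhang [11] replaced group stability with an efficiently checkable axiom, strong group stability (**SGS**). They constructed one function with $O(n^2)$ communities. They dropped the stability requirement of the open problem, and they closed by asking for a better balance between richness and selectivity.

We show that **SGS** controls the stable communities of all community functions at once. Stability refers throughout to membership-preserving $\delta$-perturbations, defined in Section II. We obtain four results.

1. We determine how many $\delta$-stable communities **SGS** permits. The answer is exact up to a constant factor for fixed $\delta$ with $1/\delta\notin\mathbb Z$. It has the exact leading constant in the exponent when $\delta\to0$ and $\delta n\to\infty$.
2. We give a parameter-free random process that finds them. In the second regime its success probability is optimal to leading order in the exponent.
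3. For every fixed $\delta$, we turn any consistent, constructive function into an enumerable and samplable one that keeps all its stable communities. For one explicit function we list exactly the stable communities. This answers the problem of [2] with stability included.
4. Under ETH, an exponent of order $1/\delta$ is needed even to detect one stable community of a prescribed size.

Our communities have no gap between members and outsiders, and two of them may differ in a single individual. They therefore cannot be identified from a sample of votes as in [1]. Our argument is instead modeled on the use of random contraction to count small cuts [6]. It uses cores and peeling [10, 8] and the sampling identity of Clarkson [4] and Gärtner and Welzl [5]. The main new step is a differential inequality for the rate at which a core shrinks under random deletions.

Section II gives the definitions and the main theorem. Section III extracts a combinatorial consequence of stability, and Section IV analyzes the random process. Section V completes the count. Section VI constructs community functions and proves the hardness result, and Section VII concludes.

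## II. Preliminaries

### A. Preference networks and existing axioms

A *preference network* $N=(V,\Pi)$ consists of $n$ individuals and a ranking $\pi_s:V\to\{1,\dots,n\}$ for each $s\in V$. We write $u\succ_s v$ if $\pi_s(u)<\pi_s(v)$. A *prefix* of $s$ is a set of the form $\{v:\pi_s(v)\le j\}$. A *community function* $\mathcal C$ assigns to each network a family of non-empty subsets of $V$.

Let $U$ and $G$ be disjoint and non-empty. Individual $s$ *weakly prefers* $U$ to $G$ if, for every $i\le\min(|U|,|G|)$, she prefers her $i$th favorite in $U$ to her $i$th favorite in $G$. Given $G\subsetneq S\subsetneq V$, we say that $s$ *defends* $G$ if she does not weakly prefer $V-S$ to $G$. A set $S$ is *strongly group-stable* if $S=V$, or if every non-empty $G\subsetneq S$ is defended by some member of $S-G$.

We call $\mathcal C$ *consistent* if it satisfies the six axioms of [11]:

- **A.** Relabeling the individuals relabels the communities.
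- **Mon.** A community $S$ remains one after any change of profile that preserves all relations $u\succ_s v$ with $s,u\in S$ and $v\in V$.
- **Emb.** If $V'$ is a prefix of each of its members, then the communities of the network restricted to $V'$ are exactly the communities of $N$ contained in $V'$.
- **WC.** $V$ is a community.
- **SA′.** If $\{s\}$ is a community, then $\pi_s(s)=1$.
- **SGS.** Every community is strongly group-stable.

These imply the six axioms of [2], as shown in [11]. Let $\mathcal C_{scomp}$ be the function that accepts every set allowed by **SGS** and **SA′**. It contains every consistent function.

A function is *constructive* if membership can be decided in polynomial time. It is *enumerable* if $\mathcal C(N)$ can be listed in time $n^{O(1)}|\mathcal C(N)|$. It is *samplable* if a uniformly random community can be drawn in polynomial time.

**Example 1.** Let $V=\{1,\dots,6\}$, with $\pi_1=\pi_2=\pi_5=[123456]$ and $\pi_3=\pi_4=\pi_6=[123465]$. The sets $\{1,2,3,4,5\}$ and $\{1,2,3,4,6\}$ are strongly group-stable. They overlap, and neither contains the other.

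### B. Stable communities

We use the notion of perturbation from the full version of [2].

**Definition 1.** A profile $\Pi'$ is a *$\delta$-perturbation* of $\Pi$ with respect to $S$ if, for every $v\in V$, at most $\delta|S|$ members $s\in S$ have $\pi'_s(v)\ne\pi_s(v)$. It is *membership-preserving* if $\pi'_s(S)=\pi_s(S)$ for all $s\in S$. A set $S$ is a *$\delta$-stable community* of $\mathcal C$ if $S\in\mathcal C(V,\Pi')$ for every membership-preserving $\delta$-perturbation $\Pi'$.

We always assume $0<\delta<1$. Some restriction on the perturbations is necessary. Without one, whenever $S\ne V$ and $\delta|S|\ge1$, a single member $s$ could move all outsiders to the top and leave $S-\{s\}$ undefended. This agrees with the observation in [11] that even cliques can be unstable.

Let $M(n,\delta)$ be the maximum number of $\delta$-stable communities of $\mathcal C_{scomp}$ in a network of $n$ individuals. It bounds the number of $\delta$-stable communities of every consistent function. For $\delta\ge1/n$, put

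$$R(n,\delta)=\exp\left(\frac{\ln(\delta n)+8\sqrt{1+\ln(\delta n)}}{\delta}\right).$$

**Theorem 1.**

(a) For all $\delta\ge1/n$, we have $M(n,\delta)\le n^2(R(n,\delta)+1)$.

(b) If $\delta\to0$ and $\delta n\to\infty$, then $M(n,\delta)=(\delta n)^{(1+o(1))/\delta}$.

(c) For fixed $\delta$, we have $M(n,\delta)=O(n^2+n^{\lfloor1/\delta\rfloor}\log n)$. If $1/\delta$ is not an integer, this is the exact order of growth.

A single consistent function attains the lower bound in (b), and the lower bound in (c) apart from the factor $\log n$.

**Remark 1.** We verify the axioms directly and do not use the intersection lemma of [11], because $\mathcal C_{scomp}$ as defined there violates **Emb**. Take $\pi_1=\pi_2=\pi_3=[123456]$ and $\pi_4=\pi_5=\pi_6=[456123]$. The set $\{1,2,3,4\}$ is not strongly group-stable. It becomes so if a seventh individual is appended to every ranking, since 4 then defends $\{1,2,3\}$.

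## III. From Stability to Backing

### A. Backing

**Definition 2.** For $s,u\in W$, we say that $s$ *backs* $u$ in $W$ if $u\succ_s v$ for all $v\in V-W$. We allow $s=u$. For a positive integer $q$, the set $W$ is *$q$-backed* if each of its members has at least $q$ backers in $W$.

The members that $s$ backs form her longest prefix contained in $W$. We call $W$ a *prefix set* if some member backs all of $W$. There are at most $n^2$ prefix sets. We call a non-empty set $S$ *$\delta$-supported* if every member has more than $\delta|S|$ backers in $S$.

**Lemma 2.** Every $\delta$-stable community of $\mathcal C_{scomp}$ is a prefix set or is $\delta$-supported.

*Proof.* Let $S$ be stable and not a prefix set. Then $S\ne V$, and $|S|\ge2$ by **SA′**. Each $s\in S$ fails to back some $w_s\in S$.

Suppose that $u\in S$ has at most $\delta|S|$ backers. Let each backer $s$ exchange $u$ and $w_s$ in her ranking. This is a membership-preserving $\delta$-perturbation. Afterwards every member prefers some outsider to $u$, so nobody defends $\{u\}$. This contradicts stability. ∎

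All our upper bounds use stability only through Lemma 2. They therefore hold even against a weaker adversary who may change only $\delta|S|$ rankings, in a membership-preserving way.

**Remark 2.** Against that adversary, the original axiom of [2] allows exponentially many stable sets for every fixed $\delta<1/2$. That axiom forbids only equal-sized non-empty sets $G\subsetneq S$ and $G'\subseteq V-S$ such that all of $S-G$ weakly prefer $G'$ to $G$. Let everyone rank a set $A$ first. Let the two halves of $A$ rank the other $r$ individuals in opposite orders, where $r=\Omega(n)$ and $(n-r)/2-r>\delta n$. Take any $S\supseteq A$. Since $|G|=|G'|\le r$, the set $S-G$ contains an unperturbed member of each half. These two cannot both weakly prefer $G'$ to $G$. So all $2^r$ such sets are stable.

### B. Cores

If $s$ backs $u$ in $W$, she also does so in every superset of $W$. Hence a union of $q$-backed sets is $q$-backed. Every $W$ thus has a largest $q$-backed subset, possibly empty. We call it the *core* $K_q(W)$. It is monotone in $W$.

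In Example 1, the set $S=\{1,2,3,4,5\}$ is 3-backed, and $K_4(S)=\{1,2,3,4\}$.

The next lemma shows that a backed set is determined by a few of the individuals it excludes.

**Lemma 3.** If $S\subseteq W$ is $q$-backed, then $S=K_q(W-Z)$ for some $Z\subseteq W-S$ with $|Z|\le|W|/q$.

*Proof.* The equality holds for $Z=W-S$. Choose an inclusion-minimal $Z\subseteq W-S$ for which it holds.

For $z\in Z$, the set $T_z=K_q(W-(Z-\{z\}))$ strictly contains $S$. It must contain $z$, since otherwise it would be a $q$-backed subset of $W-Z$. Each backer of $z$ in $T_z$ prefers $z$ to all other members of $Z$. Different members of $Z$ therefore have disjoint sets of backers, and $q|Z|\le|W|$. ∎

## IV. Finding Communities by Random Expulsion

### A. The process

The following algorithm is given neither $\delta$ nor a community function.

> **Algorithm 1: Expel**
>
> **Input:** A preference network $(V,\Pi)$. **Output:** A subset of $V$.
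>
> 1. Choose $j\in\{0,\dots,n-1\}$ and $\ell\in\{1,\dots,n\}$ uniformly and independently.
> 2. Obtain $W$ from $V$ by deleting $j$ uniformly random individuals.
> 3. While $|W|>\ell$, delete a member of $W$ with the fewest backers in $W$.
> 4. Return $W$.

The prefix backed by each individual only shrinks. Hence all counts can be maintained in total time $O(n^2)$.

Suppose that the set obtained in Step 2 has a non-empty core $S=K_q(W)$, and that $\ell=|S|$. Then the algorithm returns $S$. Indeed, while the current set strictly contains $S$, it has a member with fewer than $q$ backers, and every member of $S$ has at least $q$. So Step 3 never deletes a member of $S$.

### B. Cores shrink quickly

A *clock* is an exponential random variable of mean 1, and it *rings* at that time. All clocks are independent. We show that if each outsider is deleted at rate 1, the core initially sheds outsiders at rate almost $q$.

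**Lemma 4.** Let $S\subseteq W$ be $q$-backed, with $|S|=k$. Give each member of $W-S$ a clock, and let $Z_t$ be the set of those that have rung by time $t$. Put $m(t)=\mathbb E\,|K_q(W-Z_t)-S|$. Then for all $x\ge4$,

$$m(x/q)\le14\,|W|\,xe^{-x}+\frac{2k}{x}.$$

*Proof.* For $Z\subseteq W-S$, write $F(Z)=K_q(W-Z)$. This set contains $S$. Call $z\in Z$ *essential* if $z\in F(Z-\{z\})$. Let $\nu(Z)$ be the number of essential elements, and put

$$D(Z)=\sum_{z\in Z}\bigl(|F(Z-\{z\})|-|F(Z)|\bigr).$$

*Step 1: a deterministic inequality.* An essential $z$ has at least $q$ backers in $F(Z-\{z\})$. At most $|F(Z-\{z\})|-|F(Z)|$ of them lie outside $F(Z)$. All of them rank $z$ first among $Z$, so no backer serves two essential elements. Therefore

$$q\,\nu(Z)\le|F(Z)|+D(Z).\tag{1}$$

*Step 2: expectations.* Let $Z=Z_t$ with $t>0$, and let $p=1-e^{-t}$. For $v\in W-S$, the event $v\in F(Z-\{v\})$ is independent of the event $v\in Z$. Denote its probability by $\theta_v$. Then

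$$\mathbb E\,\nu(Z)=p\sum_v\theta_v,\qquad m=(1-p)\sum_v\theta_v.$$

The quantity $m$ is a polynomial in $p$. Differentiating one coordinate at a time (the Margulis–Russo formula) gives

$$\frac{dm}{dp}=-\sum_v\mathbb E\bigl[|F(Z-\{v\})|-|F(Z\cup\{v\})|\bigr]=-\frac{\mathbb E D(Z)}{p}.$$

Since $dp/dt=1-p$, taking expectations in (1) yields

$$\frac{p}{1-p}\,qm\le k+m-\frac{p}{1-p}\,m'(t).$$

We have $p/(1-p)=e^t-1\ge t$, so

$$m'(t)\le-qm+\frac{k+m}{t}.\tag{2}$$

*Step 3: integration.* Put $y(x)=m(x/q)$. By (2), $y'\le-y+(k+y)/x$. Hence for $x\ge4$,

$$\left(\frac{e^xy}{x}\right)'\le\frac{ke^x}{x^2}\le2k\left(\frac{e^x}{x^2}\right)'.$$

Integrate from 4 to $x$, and use $y(4)\le|W|$ and $e^4/4<14$. ∎

### C. The probability of success

**Theorem 5.** Let $S$ be a $q$-backed set of size $k\ge1$. Put $\rho=k/q$ and $L=\ln(n/\rho)$. Algorithm 1 returns $S$ with probability at least

$$n^{-2}\exp\bigl(-\rho\,(L+8\sqrt{L+1})\bigr).$$

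In particular, if $\delta\ge1/n$, it returns each $\delta$-supported set with probability at least $1/(n^2R(n,\delta))$.

*Proof.* Give every individual a clock, and implement Step 2 by deleting the first $j$ individuals to ring. Let $Z$ be the set of individuals who ring before all members of $S$. Let $\mathcal E$ be the event that $K_q(V-Z)=S$. Given the clocks, the choices $j=|Z|$ and $\ell=k$ have probability $n^{-2}$. So the algorithm returns $S$ with probability at least $n^{-2}\Pr[\mathcal E]$.

Set

$$\lambda=\sqrt{L+1}\ge1,\qquad x=\ln(n/k)+4\lambda,\qquad t=x/q.$$

Let $Z_t$ be the set of outsiders who have rung by time $t$, and let $Y=K_q(V-Z_t)$. We have $4\lambda\le x\le5\lambda^2$ and $\lambda^3e^{-4\lambda}\le e^{-4}$. Lemma 4 therefore gives

$$\frac{\mathbb E|Y-S|}{k}\le70\lambda^2e^{-4\lambda}+\frac1{2\lambda}\le\frac2\lambda.\tag{3}$$

By Lemma 3 there is a set $Z^*\subseteq Y-S$, chosen as a function of $Z_t$, with $|Z^*|\le|Y|/q$ and $K_q(Y-Z^*)=S$. The event $\mathcal E$ occurs if both of the following hold.

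- Every member of $Z^*$ rings by time $t+1/q$. By memorylessness, given $Z_t$ this has probability $(1-e^{-1/q})^{|Z^*|}\ge(2q)^{-|Y|/q}$.
- No member of $S$ rings by time $t+1/q$. This is independent of the outsiders' clocks and has probability $e^{-\rho(x+1)}$.

Indeed, in that case $K_q(V-Z)$ contains $S$, lies in $Y$, and avoids $Z^*$.

Now apply Jensen's inequality and (3). Since $L=\ln(n/k)+\ln q$ and $\ln(2q)\le\lambda^2$,

$$-\frac{\ln\Pr[\mathcal E]}{\rho}\le x+1+\Bigl(1+\frac2\lambda\Bigr)\ln(2q)\le L+6\lambda+1+\ln2\le L+8\lambda.$$

This proves the first claim.

A $\delta$-supported set is $q$-backed with $q=\lfloor\delta k\rfloor+1$, so $\rho<1/\delta\le n$. As a function of $\rho\in(0,n]$, the quantity $\rho(L+8\lambda)$ has derivative $L-1+8\lambda-4/\lambda>0$. It is therefore at most its value at $\rho=1/\delta$, which is $\ln R(n,\delta)$. ∎

**Corollary 6.** For $\delta\ge1/n$, a network has at most $n^2R(n,\delta)$ sets that are $\delta$-supported. They can all be listed in time $n^{O(1)}R(n,\delta)$, with failure probability at most $e^{-n}$.

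*Proof.* The output probabilities sum to 1, which gives the count. Run Algorithm 1 independently $\lceil2n^3R(n,\delta)\rceil$ times and keep the $\delta$-supported outputs. The probability that some set is missed is at most $2^ne^{-2n}$. ∎

## V. Counting Stable Communities

### A. The upper bound for fixed $\delta$

In this subsection constants may depend on $\delta$. Put $d=\lfloor1/\delta\rfloor$. Since $(d+1)\delta>1$, we can fix $\varepsilon\in(0,\delta/4)$ with

$$(d+1)(\delta-3\varepsilon)>1+\varepsilon.\tag{4}$$

For real $\kappa\ge1$, let $\mathcal F_\kappa$ be the family of $\delta$-supported sets with $\kappa\le|S|\le(1+\varepsilon)\kappa$. All of them are $q$-backed for $q=\lceil\delta\kappa\rceil$.

We first count the members of $\mathcal F_\kappa$ inside a set of size $O(\kappa)$. We then show that $d$ individuals suffice to locate such a set.

**Lemma 7.** For every constant $C$, a set $W$ with $|W|\le C\kappa$ contains $O(\kappa^d)$ members of $\mathcal F_\kappa$.

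*Proof.* Choose a constant $x\ge4$ with $14Cxe^{-x}+4/x\le\varepsilon/2$. Give every member of $W$ a clock. Let $Y$ be the core $K_q$ of the set of those who have not rung by time $x/q$.

Fix $S\in\mathcal F_\kappa$ inside $W$. With probability at least $e^{-2x/\delta}$, no member of $S$ has rung. Given this, $S\subseteq Y$. Lemma 4 and Markov's inequality then give $|Y|\le(1+2\varepsilon)\kappa$ with conditional probability at least $1/2$.

By (4), a set $Y$ of that size has $|Y|<(d+1)q$. By Lemma 3 it contains at most $(|Y|+1)^d\le(3\kappa)^d$ sets that are $q$-backed. Summing the probabilities over $S$ shows that there are at most $2e^{2x/\delta}(3\kappa)^d$ choices of $S$. ∎

**Lemma 8.** One can assign a set of size $O(\kappa)$ to each tuple in $V^d$ so that every $S\in\mathcal F_\kappa$ is contained in the sets of at least $(\varepsilon\kappa)^d$ tuples.

*Proof.* Draw an arc $s\to u$ whenever $\pi_s(u)\le2\kappa$. If $s$ backs $u$ in a member of $\mathcal F_\kappa$, this arc is present.

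Out-degrees are at most $2\kappa$, so every non-empty induced subgraph has a vertex of in-degree at most $2\kappa$. Order $V$ by repeatedly removing such a vertex. Let $I(u)$ be the set of in-neighbors of $u$ that do not precede $u$. Then $|I(u)|\le2\kappa$.

Let $\Gamma(U)$ consist of $U$ and all vertices with at least $\varepsilon\kappa$ in-neighbors in $U$. The map $\Gamma$ is monotone, and $|\Gamma(U)|\le(1+2/\varepsilon)|U|$. With $T=\lceil2/\varepsilon\rceil$, assign to $(u_1,\dots,u_d)$ the set

$$\Gamma^{dT}\bigl(I(u_1)\cup\dots\cup I(u_d)\bigr).$$

Its size is $O(\kappa)$.

Fix $S\in\mathcal F_\kappa$. Call $U$ *saturated* if every $u\in S-U$ has fewer than $2\varepsilon\kappa$ in-neighbors in $S\cap U$. For any $U$, one of $\Gamma(U),\dots,\Gamma^T(U)$ is saturated. To see this, note that $|S|\le2\kappa$, so some step $j\le T$ adds at most $\varepsilon\kappa$ members of $S$. A vertex outside $\Gamma^j(U)$ has fewer than $\varepsilon\kappa$ in-neighbors in $\Gamma^{j-1}(U)$, so $\Gamma^j(U)$ is saturated.

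Starting from $U_0=\emptyset$, we choose $u_i$ and a saturated set $U_i$ for $i=1,\dots,d$.

- If $S\subseteq U_{i-1}$, choose any $u_i\in S$ and put $U_i=U_{i-1}$.
- Otherwise, every member of $S-U_{i-1}$ has more than $(\delta-2\varepsilon)\kappa\ge\varepsilon\kappa$ in-neighbors in $S-U_{i-1}$. Choose $u_i$ among the first $\lceil\varepsilon\kappa\rceil$ members of this set. Fewer than $\varepsilon\kappa$ of its members precede $u_i$, so $I(u_i)$ contains at least $(\delta-3\varepsilon)\kappa$ of them. Let $U_i$ be a saturated set $\Gamma^j(U_{i-1}\cup I(u_i))$ with $j\le T$.

Suppose that $S\not\subseteq U_d$. Then each step gained at least $(\delta-3\varepsilon)\kappa$ members of $S$, and by saturation at least that many remain outside $U_d$. This contradicts (4). Hence $S\subseteq U_d$, and $U_d$ lies in the set assigned to $(u_1,\dots,u_d)$. Each step offered at least $\varepsilon\kappa$ choices. ∎

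**Lemma 9.** For fixed $\delta$, a network has $O(n^{\lfloor1/\delta\rfloor}\log n)$ sets that are $\delta$-supported.

*Proof.* Count the pairs consisting of a tuple and a member of $\mathcal F_\kappa$ inside its assigned set. Lemmas 7 and 8 give $|\mathcal F_\kappa|(\varepsilon\kappa)^d\le n^d\cdot O(\kappa^d)$. So $|\mathcal F_\kappa|=O(n^d)$. Sum over the $O(\log n)$ values $\kappa=(1+\varepsilon)^i\le n$. ∎

### B. Networks with many stable communities

The *backing digraph* of $S$ has an arc $s\to u$ when $s$ backs $u$ in $S$.

**Definition 3.** A non-empty set $S$ belongs to $\mathcal C_{conn}(N)$ if its backing digraph is strongly connected. For a singleton we require the loop.

**Lemma 10.** Suppose that a community function is defined by an isomorphism-invariant property of the backing digraph. Suppose that the property is preserved by adding arcs and holds when all arcs and loops are present. Then the function satisfies **A**, **Mon**, **Emb** and **WC**. Moreover, $\mathcal C_{conn}$ is consistent.

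*Proof.* Axiom **A** is immediate. The changes allowed in **Mon** destroy no arc. In **Emb**, the members of $V'$ rank $V-V'$ last, so a subset of $V'$ has the same backing digraph in both networks. The backing digraph of $V$ has all arcs and loops.

For $\mathcal C_{conn}$, the loop gives **SA′**. For every non-empty $G\subsetneq S$, some arc leads from $S-G$ into $G$, and its tail defends $G$. This gives **SGS**. ∎

A membership-preserving $\delta$-perturbation does not change the position of the first outsider in any member's ranking. This has two consequences.

- **(P1)** Each member backs as many members as before.
- **(P2)** Each member loses at most $\delta|S|$ of her backers.

**Lemma 11.** Suppose that $A\subseteq S$ is a prefix of every member of $S$ and that $|A|>\delta|S|$. Suppose also that either some member of $A$ backs all of $S$, or every member of $S$ is backed by more than $\delta|S|$ members of $A$. Then $S$ is a $\delta$-stable community of $\mathcal C_{conn}$.

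*Proof.* After a perturbation, let $X\subseteq S$ be a non-empty set that no arc leaves. By (P1), $|X|\ge|A|>\delta|S|$. Each member of $A$ was backed by all of $X$, so $A\subseteq X$ by (P2). Then $X=S$, by (P1) in the first case and by (P2) in the second. If $S$ is a singleton, its loop is preserved by (P1). ∎

Our first construction replaces the sidekicks in the hero-and-sidekick example of [2] with chains.

**Lemma 12.** Let $d,g,\ell$ be positive integers with $g>\delta n$ and $d(g+\ell)\le n$. In some network of $n$ individuals, $\mathcal C_{conn}$ has at least $(\ell+1)^d$ communities that are $\delta$-stable. For every fixed $\delta$, there are also networks in which it has $\Omega(n^2)$ of them.

*Proof.* Set aside $d$ disjoint ordered chains of $\ell$ individuals each, and let $A$ be the rest. Choose $d$ disjoint groups of size $g$ in $A$. Everyone ranks $A$ first, and group $i$ ranks chain $i$ next, in order. By Lemma 11, the union of $A$ with any initial segments of the chains is stable.

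For the second claim, arrange $r=\lfloor(1-\delta)n/3\rfloor$ individuals in a cycle, and let $A$ be the rest. Everyone ranks $A$ first. For each of the $r$ rotations of the cycle, some member of $A$ ranks that rotation next. Lemma 11 applies to the union of $A$ with any of the $r(r-1)$ non-empty proper intervals of the cycle. ∎

To gain the logarithm we repeat the chain construction at many scales. We use a tree of nested rankings, as in the $n\log n$ example of [11]. The new difficulty is to join distant parts of the tree in a way that survives perturbation.

**Lemma 13.** For fixed $\delta$ and every positive integer $d<1/\delta$, we have $M(n,\delta)=\Omega(n^d\log n)$.

*Proof.* Fix an integer $B>d+2$ with

$$\delta(d+1/B)<1-(d+2)/B.$$

Let $\ell$ be the largest integer with $4B^\ell\le n$. Place $B^\ell$ individuals at the leaves of a complete $B$-ary tree, ordered from left to right. A *block* is the set of leaves below a node. Its *body* consists of its first $B-1$ child blocks, and its *tail* is the last one.

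Let $J=\lfloor(\ell-2)/(d+1)\rfloor$, which is $\Omega(\log n)$. For each depth $1\le i\le J$ and each set of $d$ blocks at that depth, add one individual, called their *connector*. The set $H$ of connectors satisfies

$$|H|\le B^{Jd+1}\le B^{\ell-J-1}.$$

The remaining individuals, who number at least $n/2$, will belong to none of our sets.

Everyone ranks $H$ first. A leaf continues with herself, then the rest of her parent's block from left to right, then the rest of her grandparent's block from left to right, and so on. A connector continues with the bodies of her $d$ blocks. All other choices are arbitrary.

Choose distinct blocks $Y_1,\dots,Y_d$ at a depth $1\le i\le J$. Let $m=B^{\ell-i}$ be their size and $c$ their connector. Let $S$ consist of $H$, the $d$ bodies, and a non-empty initial segment of each tail. Each depth gives

$$\binom{B^i}{d}(m/B)^d\ge(B^{\ell-1}/d)^d=\Omega(n^d)$$

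distinct sets. The size $|S-H|\in(d(1-1/B)m,\,dm]$ determines the depth. It remains to prove that $S$ is stable.

Since $|H|\le m/B$, we have

$$\delta|S|<\bigl(1-(d+2)/B\bigr)m.\tag{5}$$

Every member of $S$ backs all of $H$, and every member of the body of $Y_j$ backs all of $S\cap Y_j$. So each member has at least $(1-1/B)m$ backers.

Define the *surplus* $\sigma(s)$ as the maximum of $|P\cap S|-|P-S|$ over the prefixes $P$ of $s$. Membership-preserving perturbations do not change it. We have three bounds:

- $\sigma(s)\ge|H|$ for every $s\in S$;
- $\sigma(s)\ge(1-2/B)m>\delta|S|$ for $s\in S\cap Y_j$, using the prefix $H\cup Y_j$;
- $\sigma(c)\ge|H|+d(1-1/B)m$, which exceeds $\delta|S|$ and is at least $|S|-dm/B$.

Suppose that after a perturbation some non-empty $G\subsetneq S$ is defended by no member of $X=S-G$. Since $|V-S|\ge|G|$, every prefix $P$ of every $s\in X$ then satisfies $|P\cap G|\le|P-S|$. Hence $s$ backs no member of $G$, and $\sigma(s)\le|X|$.

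In particular $|X|\ge|H|$, so $X$ contains $c$ or a leaf. In both cases $|X|>\delta|S|$. By (P2), some member of $X$ still backs $c$, so $c\in X$. The bound on $\sigma(c)$ now gives $|G|\le dm/B$.

Any $u\in G$ therefore had at least $(1-(d+1)/B)m$ backers in $X$. By (5) and (P2), one of them remains. This is a contradiction. ∎

### C. Proof of Theorem 1

Part (a) follows from Lemma 2 and Corollary 6.

In the regime of (b), we have $\ln n=\ln(\delta n)+\ln(1/\delta)=o(\delta^{-1}\ln(\delta n))$. So (a) gives the upper bound. For the lower bound, apply Lemma 12 with

$$g=\lfloor\delta n\rfloor+1,\qquad\ell=\left\lceil\frac{\delta n}{\ln(\delta n)}\right\rceil,\qquad d=\left\lfloor\frac n{g+\ell}\right\rfloor=\frac{1-o(1)}\delta.$$

The upper bound in (c) follows from Lemmas 2 and 9. If $1/\delta$ is not an integer, then $d=\lfloor1/\delta\rfloor<1/\delta$, and Lemmas 12 and 13 give the lower bound. Finally, Lemma 12 with $g=\lfloor\delta n\rfloor+1$ and $\ell=\lfloor n/d\rfloor-g$ shows that the consistent function $\mathcal C_{conn}$ attains $\Omega(n^2+n^d)$. ∎

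## VI. Constructing Community Functions

### A. A general construction

Let $\mathcal C_{back(\delta)}$ accept the prefix sets and the $\delta$-supported sets.

**Theorem 14.** The family $\mathcal C_{back(\delta)}(N)$ can be listed deterministically in time $n^{O(\ln(2/\delta)/\delta)}$. For fixed $\delta$ and every consistent, constructive $\mathcal C$, the function $\mathcal C\cap\mathcal C_{back(\delta)}$ is consistent, constructive, enumerable and samplable. It contains every $\delta$-stable community of $\mathcal C$.

*Proof.* Prefix sets can be listed directly. Let $S$ be $\delta$-supported, with $k=|S|$ and $q=\lfloor\delta k\rfloor+1$.

We begin with the greedy covering step of [1]. For every $U\subseteq S$, some member of $S$ backs at least $\delta|U|$ members of $U$. Hence some union $A\subseteq S$ of $t=\lceil\ln(2/\delta)/\delta\rceil$ prefixes satisfies $|S-A|\le e^{-\delta t}k<q/2$.

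Let each member of $A$ nominate her favorite $\lfloor q/2\rfloor$ individuals outside $A$, or all of them if there are fewer. Let $W$ consist of $A$ and everyone with more than $q/2$ nominations. Then $|W|\le2|A|\le2k$. Every $u\in S-A$ has more than $q/2$ backers belonging to $A$. Each of them nominates $u$, since she ranks only members of $S$ above $u$. So $S\subseteq W$.

By Lemma 3, $S=K_q(W-Z)$ for some $Z$ with $|Z|<2/\delta$. Try every $q$, every choice of $t$ prefixes and every such $Z$, and test each resulting set. This takes the stated time.

By Lemma 10, $\mathcal C_{back(\delta)}$ satisfies **A**, **Mon**, **Emb** and **WC**. These four axioms are preserved by intersection, and the intersection inherits **SGS** and **SA′** from $\mathcal C$. Filtering the list with the membership test for $\mathcal C$ gives enumeration and uniform sampling. The last claim is Lemma 2. ∎

### B. $\mathcal C_{deg}$: listing exactly the stable communities

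The list in Theorem 14 may also contain unstable communities. We now give a function for which they are easy to remove.

**Definition 4.** Let $a(S)$ and $b(S)$ be the minimum out-degree and the minimum in-degree of the backing digraph of $S$, counting loops. A non-empty set $S$ belongs to $\mathcal C_{deg}(N)$ if $a(S)+b(S)>|S|$.

In words, each member has more backers than any member has fellow members whom she fails to back.

**Theorem 15.** The function $\mathcal C_{deg}$ is consistent and constructive. For every fixed $\delta$, its $\delta$-stable communities can be listed exactly and sampled uniformly in polynomial time. They can overlap without being nested, and for each positive integer $d<1/\delta$ there can be $\Omega(n^d)$ of them.

*Proof.* Suppose that $a(S)+b(S)>|S|$. For all $s,u\in S$, the out-neighbors of $s$ meet the in-neighbors of $u$. So $\mathcal C_{deg}\subseteq\mathcal C_{conn}$, and Lemma 10 gives consistency. Membership is clearly decidable in polynomial time.

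Let $f$ be the number of members who back all of $S$, and put $r=\lfloor\delta|S|\rfloor$. We claim that $S$ is $\delta$-stable if and only if

$$a(S)+\max\{b(S)-r,\ f\}>|S|.\tag{6}$$

Sufficiency follows from (P1) and (P2). For necessity, take a member $u$ with $b(S)$ backers. Choose $\min\{r,b(S)-f\}$ of her backers who do not back all of $S$. Let each exchange $u$ with a member whom she does not back. This leaves $u$ with $\max\{b(S)-r,f\}$ backers and does not change $a(S)$.

Filtering the list of Theorem 14 by (6) therefore yields exactly the stable communities.

Both sets in Example 1 have $a(S)=4$ and $f=3$, so they are stable for every $\delta$. Finally, take the chain network of Lemma 12 with $\ell=\lfloor\eta n\rfloor$ and $g=\lfloor n/d\rfloor-\ell$. Its sets have $a(S)\ge|S|-d\ell$ and $b(S)\ge g$. They satisfy (6) when $\eta>0$ is a small enough constant and $n$ is large. ∎

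### C. The exponent is needed even for detection

Theorem 1 shows that listing requires an exponent of order $1/\delta$, because the output can be that large. We now prove a similar bound for a yes-or-no question. We use the following result of [3]: under ETH, there is no computable $f$ for which the existence of a $d$-clique in an $m$-vertex graph can be decided in time $f(d)m^{o(d)}$.

**Theorem 16.** Assume ETH. No deterministic algorithm running in time $f(\delta)n^{o(1/\delta)}$, with $f$ computable, can distinguish the following cases on input $(N,k,\delta)$:

(i) $\mathcal C_{conn}$ has a $\delta$-stable community of size $k$;

(ii) $\mathcal C_{scomp}\cap\mathcal C_{back(\delta)}$ has no community of size $k$.

In case (ii), no consistent function has a $\delta$-stable community of size $k$. Corollary 6, together with the membership test for $\mathcal C_{conn}$, distinguishes the two cases in randomized time $n^{O(1)}R(n,\delta)$.

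*Proof.* Take a graph on $\{0,\dots,m\}$ with $m\ge1$, and let $d\ge2$. Introduce variables $x_i,y_i\in\{0,\dots,m\}$ for $1\le i\le d$. Let $Q$ be the following set of clauses:

- $x_i\ge a+1$ or $y_i\ge m-a$, for each $i$ and each $0\le a<m$;
- $x_i\ge a+1$ or $y_i\ge m-a+1$ or $x_j\ge b+1$ or $y_j\ge m-b+1$, for each $i<j$ and each pair $(a,b)$ of equal or non-adjacent vertices.

Conditions with threshold $m+1$ are false and are omitted. The first clauses say that $x_i+y_i\ge m$. If the variables sum to $dm$, then $y_i=m-x_i$, and a clause of the second kind says that $(x_i,x_j)\ne(a,b)$. So a satisfying assignment of sum $dm$ exists exactly when the graph has a $d$-clique.

*The network.* Put $g=|Q|+dm\ge2d$, $\delta=1/(4d)$ and $k=4dg$, so that $\delta k=g$. The individuals are:

- the clauses in $Q$;
- a chain $z^1,\dots,z^m$ for each variable $z$;
- a set $A$ of size $k-g$;
- a cycle $D$ of $k(k+1)$ dummies.

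Each dummy ranks the next $k$ dummies on the cycle first. Everyone else ranks $A$ first.

For each variable $z$, designate $g$ *ordinary* voters and one *special* voter in $A$, all distinct. An ordinary voter continues with the chain of $z$, inserting after $z^a$ the clauses that contain the condition $z\ge a$. The special voter continues with all of $Q$ and then the chain of $z$. Every non-dummy ranks $D$ immediately after the individuals specified so far. The size of the network is polynomial in $m$ and $d$.

*A clique gives (i).* Take a satisfying assignment of sum $dm$. Let $S$ consist of $A$, $Q$, and the initial segment of each chain whose length is the value of its variable. Then $|S|=k$. A chain member of $S$ is backed by the $g+1$ voters of its variable. A clause is backed by all special voters and by the ordinary voters of a variable that satisfies it. Lemma 11 gives (i).

*Failure of (ii) gives a clique.* Let $S\in(\mathcal C_{scomp}\cap\mathcal C_{back(\delta)})(N)$ have size $k$. If $S$ meets $D$, then some $s\in S\cap D$ is followed on the cycle by $k$ outsiders. She does not defend $S-\{s\}$. Hence $S\cap D=\emptyset$.

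Every non-dummy has a dummy among her first $|A|+|Q|+m+1\le k$ choices. So $S$ is not a prefix set, and each member has at least $g+1$ backers.

Since $k>|A|+|Q|$, the set $S$ contains a chain member. For any $z^a\in S$, only the $g+1$ voters of $z$ rank it above the dummies, so all of them back it. The special voter then forces $A\cup Q\cup\{z^1,\dots,z^a\}\subseteq S$. Thus $S$ meets the chains in initial segments of total length $dm$.

Each clause has more than $2d$ backers, so one of them is an ordinary voter. The assignment given by the segment lengths therefore satisfies that clause. The graph has a $d$-clique.

An algorithm as in the statement would thus decide the clique problem in time $f'(d)m^{o(d)}$ for a computable $f'$. ∎

## VII. Conclusion

Strong group stability was introduced to make an axiom easy to check. We have shown that, together with stability under membership-preserving perturbations, it also makes communities few and easy to find. The parameter $\delta$ quantifies the balance between richness and selectivity raised in [11]. When $\delta\to0$ and $\delta n\to\infty$, the axioms permit $(\delta n)^{(1+o(1))/\delta}$ stable communities, and random expulsion produces a list containing them within the same time bound.

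Three questions remain. When $1/\delta=j$ is an integer, our bounds on $M(n,\delta)$ are $\Omega(n^2+n^{j-1}\log n)$ and $O(n^j\log n)$, and the exact order is open. We have attained the logarithmic factor for $\mathcal C_{scomp}$, but not for a function that also satisfies **Emb**. Finally, it is open whether a deterministic algorithm can match the running time of Corollary 6.
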